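\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{x^\star}
\newcommand{\ol}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Anytime Online-to-Batch Conversions and Statistical Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic loss with Hessian $H$ and noise covariance $\Sigma$, the average of the iterates of stochastic gradient descent has the statistically optimal error $\tr(H^{-1}\Sigma)/2t$. An anytime online-to-batch conversion must also evaluate its gradients at the points that carry its guarantee. We ask how efficient such points can be. For $\mu I\preceq H\preceq LI$, we determine exactly, constants included, which dimension-free rates $\tr(v(H)H^{-1}\Sigma)/t$ can hold at the queries of an arbitrary randomized algorithm. The answer is given by level curves of polynomials. For non-decreasing $v$ it reduces, up to universal constants, to the conditions $v\ge1$ and $\int_\mu^L d\lambda/(\sqrt{\lambda\mu}\,v(\lambda))\le1$. We also give a black-box conversion that achieves every such rate, up to a constant, with $O(1+\log(L/\mu))$ moving averages. In particular, the anytime property costs a factor $\Theta(\sqrt{L/\mu})$ in efficiency in the worst case.
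\end{abstract}

\section{Efficiency of Online-to-Batch Conversions}

We want to minimize a convex function $\Ls$ from noisy gradients $g_t=\nabla\Ls(x_t)+\xi_t$ at query points $x_t$ of our choice. The classical online-to-batch conversion \cite{ccg} queries the predictions of an online learner and reports their average. The anytime conversion of Cutkosky \cite{cutkosky}, which has a precursor in \cite{ns}, queries the average itself. It keeps the same worst-case bound, and the bound now holds at every query.

Classical averaging has a second property that worst-case bounds do not show. Suppose $\Ls$ is quadratic, its Hessian $H$ has spectrum in $[\mu,L]$, and the noise has covariance $\Sigma$. For a function $v$ on $[\mu,L]$, write
\[
S(v)=\tr\big(v(H)H^{-1}\Sigma\big).
\]
Averaged gradient descent has excess loss $(S(1/2)+o(1))/t$, which is the Cram\'er--Rao bound \cite{ruppert,pj}. It does not need to know $H$, and the $o(1)$ does not depend on the dimension. The strongly convex bounds of \cite{cutkosky} are at best of order $\tr\Sigma/(\mu t)$. This corresponds to $v(\lambda)=\lambda/\mu$, and can be worse by the condition number $\kappa=L/\mu$. So we ask: \emph{for which $v$ can every query have excess loss $S(v)/t$?}

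The closest result we know is due to Ge, Kakade, Kidambi and Netrapalli \cite{ge}. They show that on some least-squares problems the iterates of plain SGD miss the efficient rate infinitely often by nearly a condition number, whatever the (bounded) step sizes. This leaves open what momentum, averaging or adaptivity can do. Particular momentum methods are analyzed under anisotropic noise in \cite{fb,pan}. Yarotsky \cite{yarotsky} identifies stationary linear methods with contours in the complex plane, trades acceleration against noise by shaping the contour, and implements the result with several exponential memories. Our algorithms use related ideas.

We answer the question for all algorithms. The governing quantity is
\[
\I(v)=\int_\mu^L\frac{d\lambda}{\sqrt{\lambda\mu}\;v(\lambda)}.
\]
We first give an anytime conversion that achieves $O(S(v)/t)$ for every non-decreasing $v\ge1$ with $\I(v)\le1$ (Section \ref{sec:conv}). We then construct a family of rates indexed by polynomials (Section \ref{sec:general}), and prove that no algorithm improves on their mixtures, even in the constant (Section \ref{sec:lower}). Finally, we deduce that $\I(v)=O(1)$ is necessary (Section \ref{sec:test}). Thus $\I$ acts like the sum in Kraft's inequality: all scales of curvature draw on one budget, and the designer chooses how to divide it.

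Our lower bounds concern dimension-free guarantees with one gradient per sample, and the hard instances have dimension polynomial in the horizon. They do not apply in a fixed dimension, where $H$ can eventually be estimated \cite{lr,wei}, or when a sample can be evaluated at two points \cite{root}.

\subsection{Notation and Definitions}

We write $\x$ for a minimizer, $\Delta(x)=\Ls(x)-\Ls(\x)$, $g_{1:t}=\sum_{s\le t}g_s$, and $\B(y,x)=\Ls(y)-\Ls(x)-\langle\nabla\Ls(x),y-x\rangle$. The Frobenius norm is $\|\cdot\|_F$, and $C$ denotes a universal constant that may vary between statements. The numbers $0<\mu<L$ are known. The $\xi_t$ are i.i.d.\ with mean zero and covariance $\Sigma$. An \emph{algorithm} chooses $x_t$ as a measurable function of $g_1,\dots,g_{t-1}$ and a random seed.

A \emph{quadratic problem} has $\Ls(x)=\frac12\langle x-\x,H(x-\x)\rangle$ on some $\R^d$, with $\mu I\preceq H\preceq LI$. It is \emph{normalized} if $\|\x\|\le1$ and $\tr\Sigma\le1$. A continuous $v:[\mu,L]\to(0,\infty)$ is \emph{attainable} if for every $\epsilon>0$ there are an algorithm and real numbers $\epsilon_t$ with $\limsup_t\epsilon_t\le\epsilon$ such that
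\[
\E[\Delta(x_t)]\le\frac{S(v)+\epsilon_t}{t}
\]
for all $t$ and all normalized quadratic problems in all dimensions. Attainability is preserved by increasing $v$, by uniform limits, and by convex combinations (pick an algorithm at random).

\section{Multi-Scale Anytime Online-to-Batch}\label{sec:conv}

The conversion of \cite{cutkosky} mixes the learner's prediction with the previous query. Algorithm \ref{alg:multi} also mixes in moving averages of earlier queries. Each average adds a Bregman term to the guarantee, and we will use these terms to control the noise one scale at a time.

\begin{algorithm}[ht]
\caption{Multi-Scale Anytime Online-to-Batch}\label{alg:multi}
\begin{algorithmic}
\STATE {\bfseries Input:} Online learner $\ol$ on a convex set $D$, point $x_0\in D$, weights $c_0,\dots,c_J\ge0$, rates $\omega_0=1$ and $\omega_1,\dots,\omega_J\in(0,1]$.
\STATE $m_{j,0}\gets x_0$ for all $j$.
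\FOR{$t=1$ {\bfseries to} $T$}
\STATE Get $w_t$ from $\ol$ and set $x_t\gets\big(w_t+\sum_jc_jm_{j,t-1}\big)/\big(1+\sum_jc_j\big)$.
\STATE Query $x_t$, receive $g_t$, and give the loss $\langle g_t,\cdot\rangle$ to $\ol$.
\STATE $m_{j,t}\gets(1-\omega_j)m_{j,t-1}+\omega_jx_t$ for all $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:conv}
Let $\Ls$ be convex with minimizer $\x$ on $D$, and let $\nabla_t$ be the subgradient at $x_t$ used in $\B$. For every learner, Algorithm \ref{alg:multi} satisfies
\[
c_0\Delta(x_T)+\sum_{t=1}^T\Delta(x_t)+\sum_{t=1}^T\sum_{j=0}^Jc_j\B(m_{j,t-1},x_t)\le\sum_{t=1}^T\langle\nabla_t,w_t-\x\rangle+\Delta(x_0)\sum_{j=0}^J\frac{c_j}{\omega_j}.
\]
\end{theorem}
\begin{proof}
Since $w_t-x_t=\sum_jc_j(x_t-m_{j,t-1})$, we have
\[
\langle\nabla_t,w_t-\x\rangle\ge\Delta(x_t)+\sum_jc_j\big(\Delta(x_t)-\Delta(m_{j,t-1})+\B(m_{j,t-1},x_t)\big).
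\]
Convexity gives $\Delta(x_t)-\Delta(m_{j,t-1})\ge(\Delta(m_{j,t})-\Delta(m_{j,t-1}))/\omega_j$. Sum over $t$, use $m_{0,T}=x_T$, and drop $\Delta(m_{j,T})\ge0$ for $j\ge1$.
\end{proof}

The first sum on the right has the same expectation as the regret of $\ol$. So this is a black-box anytime conversion for all convex losses.

\subsection{Optimism for Efficient Queries}

Let $D=\R^d$, and fix a non-decreasing $v\ge1$ with $\I(v)\le1$. For an integer $M\ge2\sqrt\kappa$, set
\[
J=\lfloor\log_4\kappa\rfloor,\quad \eta=\frac1{\mu M},\quad c_0=\frac M2,\qquad \omega_j=\frac{2^j}M,\quad c_j=\frac{4^j}{2v(4^j\mu)}\quad(1\le j\le J).
\]
The integral of $(\lambda\mu)^{-1/2}$ over $[4^{j-1}\mu,4^j\mu]$ is $2^j$. Hence
\begin{equation}\label{eq:budget}
\sum_{j=1}^J\frac{2^j}{v(4^j\mu)}\le\I(v)\le1,\qquad\text{and so}\qquad\sum_{j=0}^J\frac{c_j}{\omega_j}\le M.
\end{equation}
For $\ol$ we take optimistic gradient descent \cite{rs}: $w_t=x_0-\eta(g_{1:t-1}+g_{t-1})$ with $g_0=0$. We run in epochs $k=0,1,\dots$. Epoch $k$ restarts Algorithm \ref{alg:multi} with $M=M_k=2^k\lceil2\sqrt\kappa\rceil$ and lasts $20M_k$ rounds. The mean $\bar x$ of its queries is the starting point of the next epoch.

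\begin{theorem}\label{thm:upper}
On every quadratic problem, the $t$th query of this procedure satisfies
\[
\E[\Delta(x_t)]\le C\left(\frac{S(v)}t+\frac{\kappa^{3/2}\Delta(x_0)}{t^3}\right).
\]
On every $L$-smooth, $\mu$-strongly convex loss, the same bound holds with $\tr\Sigma/\mu$ in place of $S(v)$.
\end{theorem}
\begin{proof}
Consider one epoch. Apply the usual gradient descent bound to the points $x_0-\eta g_{1:t-1}$ and subtract $\eta\sum_t\langle g_t,g_{t-1}\rangle$ to get
\[
\sum_t\langle g_t,w_t-\x\rangle\le\frac{\|x_0-\x\|^2}{2\eta}+\frac\eta2\sum_t\|g_t-g_{t-1}\|^2.
\]
The first term is at most $M\Delta(x_0)$. Write $g_t-g_{t-1}=\nabla_t-\nabla_{t-1}+e_t$, where $e_1=\nabla_0+\xi_1$ and $e_t=\xi_t-\xi_{t-1}$ for $t>1$. As in \cite{joulani}, a Bregman term absorbs the gradient differences: since $2\eta L\le c_0$, smoothness gives $\eta\|\nabla_t-\nabla_{t-1}\|^2\le c_0\B(x_{t-1},x_t)$. So for every $T$ and every sequence $\xi_t$, Theorem \ref{thm:conv} yields
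\begin{equation}\label{eq:energy}
\frac M2\Delta(x_T)+\sum_{t\le T}\Big(\Delta(x_t)+\sum_{j\ge1}c_j\B(m_{j,t-1},x_t)\Big)\le2M\Delta(x_0)+\sum_{t\le T}\big(\eta\|e_t\|^2-\langle\xi_t,w_t-\x\rangle\big).
\end{equation}
Take expectations and use $\eta\|\nabla_0\|^2\le M\Delta(x_0)/2$. With $V=80\tr\Sigma/\mu$, we obtain
\begin{equation}\label{eq:epoch}
\E[\Delta(x_t)]\le5\Delta(x_0)+V/M\quad(t\le20M),\qquad\E[\Delta(\bar x)]\le\Delta(x_0)/8+V/M.
\end{equation}

We claim that on quadratic problems (\ref{eq:epoch}) holds with $V=257S(v)$. Let $h_t(\lambda)$ be the queries on the scalar loss $\lambda x^2/2$ when $x_0=0$, $\xi_1=1$ and all later $\xi_t$ vanish. By linearity, $x_t$ is the noiseless trajectory plus $\sum_{s<t}h_{t-s+1}(H)\xi_s$. The noiseless trajectory obeys (\ref{eq:epoch}) with $V=0$. By independence, and Jensen's inequality for $\bar x$, it is enough to show
\begin{equation}\label{eq:impulse}
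\frac\lambda2\sum_{t=1}^\infty h_t(\lambda)^2\le\frac{257\,v(\lambda)}{\lambda M}.
\end{equation}
In the scalar run the right side of (\ref{eq:energy}) is at most $2\eta$. This proves (\ref{eq:impulse}) for $\lambda<4\mu$, and shows that $h$ is square-summable for every $\lambda\in[\mu,L]$.

For $\lambda\ge4\mu$, let $a=\sqrt{\lambda/\mu}$ and $j=\lfloor\log_2a\rfloor\in[1,J]$. Let $X(u)=\sum_th_tu^t$, and define $W$ and $Y_i$ in the same way from $w_t$ and $h_t-m_{i,t-1}$. The updates say
\[
Y_i=\frac{(1-u)X}{1-u+\omega_iu},\qquad W=X+\sum_ic_iY_i,\qquad(1-u)W=-\eta u(2-u)(\lambda X+u).
\]
On $|u|=1$ we have $|1-u+\omega_iu|\ge\omega_i$, so (\ref{eq:budget}) gives
\[
|\lambda X+u|\le\mu M|1-u|\,(1+M|1-u|)\,|X|.
\]
Apply Parseval's identity to the left side of (\ref{eq:impulse}) and split the circle in two.

Where $|1-u|\le a/(3M)$, we get $|\lambda X+u|\le\lambda|X|/2$, so $|X|\le2/\lambda$. This arc has normalized measure at most $a/(6M)$. It contributes at most $a/(3\lambda M)\le v(\lambda)/(\lambda M)$, because $a\le2^{j+1}\le2v(\lambda)$ by (\ref{eq:budget}).

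Elsewhere $\omega_j\le3|1-u|$, so $|X|\le4|Y_j|$. By the $j$th Bregman term in (\ref{eq:energy}), this part contributes at most $16\cdot2\eta/c_j\le256v(\lambda)/(\lambda M)$. This proves the claim.

Finally, induction on (\ref{eq:epoch}) shows that epoch $k$ starts with expected excess loss at most $8^{-k}\Delta(x_0)+8V/(3M_k)$, where $x_0$ is now the very first point. Every round $t$ of epoch $k$ has $t\le40M_k$, and the theorem follows.
\end{proof}

As with classical averaging, the leading term persists beyond quadratics.

\begin{corollary}
Let $\Ls$ be $L$-smooth and $\mu$-strongly convex with $\beta$-Lipschitz Hessian, and put $H=\nabla^2\Ls(\x)$. Then $\E\sqrt{\Delta(x_t)}\le C\sqrt{S(v)/t}+O(1/t)$, where the hidden constant depends only on $\mu,L,\beta,\tr\Sigma$ and $\Delta(x_0)$.
\end{corollary}
\begin{proof}
Write $g_t=H(x_t-\x)+\xi_t+b_t$ with $\|b_t\|\le\beta\Delta(x_t)/\mu$. The previous proof gives $\E\|b_t\|=O(1/M_k)$ in epoch $k$, and (\ref{eq:energy}) gives $|h_t|\le3/(\mu M_k)$. So the terms $b_t$ move each query of the epoch by $O(1/M_k)$ in expectation. Let $a_k$ be the expected distance to $\x$ at the start of epoch $k$, in the norm $\|y\|_H=\langle y,Hy\rangle^{1/2}$. By (\ref{eq:epoch}), (\ref{eq:impulse}) and the triangle inequality,
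\[
a_{k+1}\le a_k/\sqrt8+\sqrt{514S(v)/M_k}+O(1/M_k).
\]
The queries obey the same bound with $\sqrt5$ in place of $1/\sqrt8$. Since $1/\sqrt8<1/2$, we get $\E\|x_t-\x\|_H\le C\sqrt{S(v)/t}+O(1/t)$. Taylor's theorem gives $\sqrt{\Delta(x)}\le\|x-\x\|_H+\beta\|x-\x\|^2/\sqrt\mu$, which finishes the proof.
\end{proof}

\section{General Analysis}\label{sec:general}

We now turn to exact constants. Call a real polynomial $q$ \emph{admissible} if $\max_{[\mu,L]}|q|<1<|q(0)|$. Define a measure $\gamma_q$ of mass $\deg q$ on the curve $\{z\in\mathbb C:|q(z)|=1\}$ by
\[
\int f\,d\gamma_q=\frac1{2\pi}\int_0^{2\pi}\sum_{q(z)=e^{i\phi}}f(z)\,d\phi,
\]
with roots counted by multiplicity, and let
\[
N_q(\lambda)=\int\frac{\lambda^2}{|z-\lambda|^2}\,d\gamma_q(z),\qquad v_q(\lambda)=\frac{N_q(\lambda)}{4\log|q(0)|}.
\]
For example, take $q(z)=(c-z)/(c-a)$ with $0<a<\mu$ and $c\to\infty$. Then $v_q\to\lambda^2/(8a(\lambda-a))$, the familiar constant for SGD with step sizes $1/(2at)$.

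Both of our remaining arguments use the following notation. Given a strictly lower triangular matrix $K$ and a vector $r(0)$, put
\[
r(z)=(I+zK)^{-1}r(0),\qquad A(z)=(I+zK)^{-1}K.
\]
Their entries are polynomials in $z$. From $(I+\lambda K)r(\lambda)=(I+zK)r(z)$ we get
\begin{equation}\label{eq:res}
r(\lambda)=\big(I+(z-\lambda)A(\lambda)\big)r(z).
\end{equation}

\begin{algorithm}[ht]
\caption{Polynomial Anytime Method}\label{alg:poly}
\begin{algorithmic}
\STATE {\bfseries Input:} Real polynomials $r_0,\dots,r_b$ with $\deg r_i=i$, $r_i(0)\ne0$ and $R=r_b(0)^2>1$.
\STATE Define $K$ by $r_i(0)-r_i(z)=z\sum_{j<i}K_{ij}r_j(z)$.
\STATE $y_0\gets0$ and $s\gets R^U$, where $U$ is uniform on $[0,1]$.
\LOOP
\FOR{$i=0$ {\bfseries to} $b-1$}
\STATE Query $y_i$ for $\lceil s\,r_i(0)^2\rceil$ rounds, and let $\bar g_i$ be the mean gradient.
\STATE $y_{i+1}\gets y_0-\sum_{j\le i}K_{i+1,j}\,r_j(0)\,\bar g_j/r_{i+1}(0)$.
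\ENDFOR
\STATE $y_0\gets y_b$ and $s\gets Rs$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:poly}
For every admissible $q$, the function $v_q$ is attainable.
\end{theorem}
\begin{proof}
Let $k$ be large and $b=k\deg q$. Take $r_0,\dots,r_{b-1}$ to be the orthonormal polynomials of $\gamma_q$, and $r_b=q^k$. They are real because $\gamma_q$ is invariant under conjugation. By (\ref{eq:res}),
\[
a_i(\lambda):=\lambda^2\sum_jA_{ij}(\lambda)^2=\lambda^2\int\frac{|r_i(z)-r_i(\lambda)|^2}{|z-\lambda|^2}\,d\gamma_q(z).
\]
We first show that as $k\to\infty$, uniformly on $[\mu,L]$,
\begin{equation}\label{eq:three}
a_b=O(1),\qquad\sum_{i<b}r_i^2=O(1),\qquad\sum_{i<b}a_i\le kN_q+o(k).
\end{equation}
The first holds because $a_b\le4N_q$. For the others, recall that $\Lambda(z)=\sum_{i<b}|r_i(z)|^2$ is the maximum of $|F(z)|^2/\int|F|^2d\gamma_q$ over nonzero complex polynomials $F$ of degree less than $b$. The function $w\mapsto\sum_{q(z)=w}|F(z)|^2$ is continuous and subharmonic. Bounding it by its Poisson integral gives $\Lambda(\lambda)\le(1+|q(\lambda)|)/(1-|q(\lambda)|)$, the second claim.

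For the third we use a Fej\'er kernel, as is standard for Christoffel functions \cite{mnt}. Let $|q(z_0)|=1$ and $q'(z_0)\ne0$, and put
\[
G(z)=\frac{q(z)-q(z_0)}{z-z_0},\qquad F=G\sum_{j<k}\big(q/q(z_0)\big)^j.
\]
Then $|F(z_0)|=k|G(z_0)|$. Since $G$ vanishes at the other roots of $q=q(z_0)$, Fej\'er's theorem gives $\int|F|^2d\gamma_q=k(|G(z_0)|^2+o(1))$. So $\liminf\Lambda/k\ge1$ almost everywhere for $\gamma_q$. Also $\int(\Lambda/k)\,d\gamma_q=\deg q=\int1\,d\gamma_q$. Hence $\Lambda/k\to1$ in $L^1(\gamma_q)$. The support of $\gamma_q$ is at positive distance from $[\mu,L]$, so the triangle inequality in $L^2$ and the second claim give the third.

If some $r_i(0)$ is zero, add a small constant to $r_i$. The matrix $K$ depends continuously on the polynomials, so (\ref{eq:three}) is preserved.

Now fix $k$, run Algorithm \ref{alg:poly}, and condition on $U$. In one pass of the outer loop let $\zeta_j=r_j(0)(\bar g_j-\nabla\Ls(y_j))$. These vectors are centered, are independent of each other and of $y_0$, and have covariance at most $\Sigma/s$. The errors $\delta_i=r_i(0)(y_i-\x)$ satisfy $\delta_i=r_i(0)(y_0-\x)-\sum_jK_{ij}(H\delta_j+\zeta_j)$, whose solution is
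\[
\delta_i=r_i(H)(y_0-\x)-\sum_jA_{ij}(H)\zeta_j.
\]
Taking $i=b$ shows that, up to sign, each pass multiplies $\sqrt s\,(y_0-\x)$ by the strict contraction $q(H)^k$ and adds independent noise. Summing the resulting geometric series gives
\[
s\,r_i(0)^2\,\E[\Delta(y_i)\mid U]\le S(u_i)+o(1),\qquad u_i=\frac12\Big(a_i+\frac{r_i^2\,a_b}{1-q^{2k}}\Big).
\]
The error term is bounded and vanishes as $s\to\infty$, uniformly over normalized problems.

Let $\tau_0=\sum_{i<b}r_i(0)^2/(R-1)$ and $\tau_{i+1}=\tau_i+r_i(0)^2$, so that $\tau_b=R\tau_0$. The pass with scale $s$ queries $y_i$ from round $s\tau_i$ to round $s\tau_{i+1}$, up to errors $O(1+\log s)$ in the endpoints. For a given $t$, exactly one $s\in R^{U+\mathbb Z}$ has $\tau=t/s\in[\tau_0,\tau_b)$, and $\tau$ has density $1/(\tau\log R)$. As $t\to\infty$, the endpoint errors matter only on an event of probability $o(1)$, on which $t\,\E[\Delta(x_t)\mid U]$ is bounded. Therefore
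\[
t\,\E[\Delta(x_t)]\le\sum_{i<b}\int_{\tau_i}^{\tau_{i+1}}\frac{\tau S(u_i)}{r_i(0)^2}\frac{d\tau}{\tau\log R}+o(1)=S\Big(\frac{\sum_{i<b}u_i}{2k\log|q(0)|}\Big)+o(1).
\]
By (\ref{eq:three}), the argument of $S$ is at most $v_q+\mu\epsilon$ once $k$ is large, and $S(\mu\epsilon)\le\epsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section we show that nothing else is attainable. The first step is that in high dimension an arbitrary algorithm does no better than one of the form $x_t=-\sum_{s<t}K_{ts}g_s$. We use rotational invariance, as in lower bounds for noiseless quadratics \cite{simchowitz,bhsw}.

\begin{lemma}\label{lem:linear}
Let $\rho,\nu$ be measures of mass at most $1$ on $[\mu,L]$, let $v$ be continuous, and let $\epsilon\in(0,1)$. For every $T$ and every algorithm there is a normalized quadratic problem with Gaussian noise, of dimension $O(T^4/\epsilon^3)$, such that $S(v)=\int(v/\lambda)\,d\nu$ and
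\[
\sum_{t=1}^T\E[\Delta(x_t)]\ge\frac{(1-\epsilon)^2}2\inf_K\left(\int\lambda\|r(\lambda)\|^2d\rho+\int\lambda\|A(\lambda)\|_F^2\,d\nu\right).
\]
Here $K$ ranges over real strictly lower triangular $T\times T$ matrices, and $r(0)=(1,\dots,1)$.
\end{lemma}
\begin{proof}
Both integrands are polynomials of degree less than $2T$. By Carath\'eodory's theorem we may assume that $\rho$ and $\nu$ put masses $\rho_i,\nu_i\ge0$ on points $\lambda_1,\dots,\lambda_k$ with $k=5T$, without changing the moments of order less than $2T$ or $\int(v/\lambda)\,d\nu$.

Let $d=kn$ with $n\ge T^2$. Split $\R^d$ uniformly at random into $k$ orthogonal subspaces of dimension $n$, with projections $P_i$. Given these, independently draw a uniform unit vector $\zeta_{i,0}$ in the range of $P_i$, and $\zeta_{i,t}\sim\mathcal N(0,P_i/n)$ for $1\le t\le T$. Call all this data $Z$, and set
\[
H=\sum_i\lambda_iP_i,\qquad\x=\sum_i\sqrt{\rho_i}\,\zeta_{i,0},\qquad\xi_t=\sum_i\sqrt{\nu_i}\,\zeta_{i,t}.
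\]
Every such problem is normalized and has the stated $S(v)$. It suffices to prove the bound on average, for each fixed seed.

Let $V_0=\{0\}$. Choose a unit vector $e_t\perp V_{t-1}$, as a function of $g_1,\dots,g_{t-1}$, such that $x_t\in V_{t-1}+\R e_t$. Let $V_t=V_{t-1}+\mathrm{span}(e_t,g_t)$. We claim that given $g_1,\dots,g_{t-1}$, the law of $Z$ is invariant under all orthogonal maps that fix $V_{t-1}$ pointwise. This is clear for $t=1$. Assume it for $t$, and let $Q$ be an independent Haar element of the group fixing $V_{t-1}+\R e_t$ pointwise. Then $QZ$ has the same conditional law as $Z$, and its $t$th gradient is $Qg_t$ because $Qx_t=x_t$. Given $Z$ and $Qg_t$, the law of $Q$ is invariant under left multiplication by the subgroup that also fixes $Qg_t$. This proves the claim for $t+1$.

Let $d'=\dim V_{t-1}^\perp\ge d-2T\ge d/2$. The claim has two consequences.
\begin{itemize}
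\item If $y$ is any $\zeta_{i,s}$, or is $P_ie_s$ with $s<t$, then $\E\langle e_t,y\rangle^2\le2\,\E\|y\|^2/d$.
\item The variable $\langle e_t,P_ie_t\rangle$ has the law of $\langle e,P_ie\rangle$, where $e$ is a conditionally independent uniform unit vector in $V_{t-1}^\perp$. Given $P_i$ and $V_{t-1}$, the latter has mean in $[(n-2T)/d',n/d']$ and variance at most $2n/d'^2$.
\end{itemize}
Let $G_i$ be the Gram matrix of $\zeta_{i,0},\dots,\zeta_{i,T},\sqrt kP_ie_1,\dots,\sqrt kP_ie_T$. By these two facts and the Gaussian moment formulas, every entry of $G_i-I$ has second moment $O(1/n)$. So $\E\sum_i\|G_i-I\|_F^2=O(T^3/n)$, which is at most $\epsilon^3$ for $n=\lceil CT^3/\epsilon^3\rceil$. By Markov's inequality, with probability at least $1-\epsilon$ we have $G_i\succeq(1-\epsilon)I$ for all $i$.

Fix such an outcome. By construction there is a matrix $K$, depending on the outcome, with $x_t+\sum_{s<t}K_{ts}g_s\in\mathrm{span}(e_1,\dots,e_t)$ for all $t$. Apply $P_i$, substitute $P_ig_s=\lambda_iP_i(x_s-\x)+\sqrt{\nu_i}\zeta_{i,s}$, and solve:
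\[
P_i(x_t-\x)\in-\sqrt{\rho_i}\,r_t(\lambda_i)\zeta_{i,0}-\sqrt{\nu_i}\sum_sA_{ts}(\lambda_i)\zeta_{i,s}+\mathrm{span}(P_ie_1,\dots,P_ie_T).
\]
Hence $\|P_i(x_t-\x)\|^2\ge(1-\epsilon)\big(\rho_ir_t(\lambda_i)^2+\nu_i\sum_sA_{ts}(\lambda_i)^2\big)$. Multiply by $\lambda_i/2$, sum over $i$ and $t$, bound below by the infimum over $K$, and take expectations.
\end{proof}

It remains to extract a polynomial from $K$. The matrix $A(\lambda)$ is nilpotent, so its eigenvalues say nothing about its norm. We will make them informative with a small perturbation of rank one.

\begin{theorem}\label{thm:exact}
A continuous $v>0$ is attainable if and only if, for every $\epsilon>0$, some convex combination of functions $v_q$ with $q$ admissible is at most $v+\epsilon$ on $[\mu,L]$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:poly}. Suppose that $v$ is attainable and the condition fails. Then $v$ lies outside the closure of the convex set of continuous functions that dominate such a combination. This set is stable under adding non-negative functions, so the Hahn--Banach theorem gives a non-negative measure $\pi$ with
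\begin{equation}\label{eq:sep}
\int v\,d\pi<\inf_q\int v_q\,d\pi.
\end{equation}
Add to $\pi$ a positive multiple of Lebesgue measure small enough to preserve (\ref{eq:sep}), and rescale so that $d\nu=\lambda\,d\pi$ has mass $1$. Let $\rho$ be uniform on $[\mu,L]$ and fix $\epsilon\in(0,1)$. By attainability and Lemma \ref{lem:linear}, for each $T$ there is a $K$ such that, with $N(\lambda)=\lambda^2\|A(\lambda)\|_F^2$,
\begin{equation}\label{eq:small}
\int\lambda\|r(\lambda)\|^2d\rho+\int N\,d\pi\le\frac{2\log T}{(1-\epsilon)^2}\Big(\int v\,d\pi+\epsilon+o(1)\Big).
\end{equation}

We first bound $r$ pointwise, using Carleman's inequality \cite{carleman21}: if $B$ is strictly triangular, then $\|(I+B)^{-1}\|\le\exp((1+\|B\|_F^2)/2)$. Indeed, the singular values $\sigma_i$ of $I+B$ have product $1$, so the non-negative numbers $\sigma_i^2-1-\log\sigma_i^2$ sum to $\|B\|_F^2$. By (\ref{eq:small}), each subinterval of $[\mu,L]$ of length $1/\log T$ contains a $\lambda$ with $\|r(\lambda)\|^2+N(\lambda)=O(\log^2T)$. Applying Carleman's inequality to (\ref{eq:res}) on each such subinterval gives
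\[
\max_{[\mu,L]}\|r\|=O(\log T).
\]
Let $e=r(0)/\sqrt T$, $p(z)=e^\top r(z)$ and $q=p/\log^2T$. Since $p(0)=\sqrt T$, the polynomial $q$ is admissible for large $T$, and $\log|q(0)|=(\frac12-o(1))\log T$.

Now fix $\lambda\in[\mu,L]$ and $c\in\mathbb C$ with $|c|=\log^2T$, and define
\[
A'=A(\lambda)\Big(I+\frac{r(\lambda)e^\top}{c-p(\lambda)}\Big).
\]
Then $\|A'\|_F\le(1+o(1))\|A(\lambda)\|_F$, uniformly in $\lambda$ and $c$. Since $\det(I+(z-\lambda)A(\lambda))=1$, the matrix determinant lemma and (\ref{eq:res}) give
\[
\det\big(I+(z-\lambda)A'\big)=1+\frac{e^\top(r(\lambda)-r(z))}{c-p(\lambda)}=\frac{c-p(z)}{c-p(\lambda)}.
\]
So the nonzero eigenvalues of $A'$ are the numbers $1/(\lambda-z)$, where $z$ runs over the roots of $p=c$ with multiplicity. By Schur's inequality, their squared moduli sum to at most $\|A'\|_F^2$. Averaging over the argument of $c$ gives $N_q(\lambda)\le(1+o(1))N(\lambda)$. With (\ref{eq:small}), this yields
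\[
\int v_q\,d\pi\le\frac{1+o(1)}{2\log T}\int N\,d\pi\le\frac{\int v\,d\pi+\epsilon}{(1-\epsilon)^2}+o(1).
\]
For small $\epsilon$ and large $T$ this contradicts (\ref{eq:sep}).
\end{proof}

\subsection{An Integral Test}\label{sec:test}

We now show that the budget (\ref{eq:budget}) of Algorithm \ref{alg:multi} is forced. The statement was suggested by Bode's gain--phase relation for feedback filters \cite{bode}. The proof adapts Carleman's differential inequality for subharmonic functions \cite{carleman33}.

\begin{theorem}\label{thm:test}
Every attainable $v$ satisfies $v\ge1/2$ and $\I(v)\le1328$. Conversely, there is a universal $C$ such that every continuous non-decreasing $v$ with $v\ge C$ and $\I(v)\le1/C$ is attainable.
\end{theorem}
\begin{proof}
The converse is Theorem \ref{thm:upper} applied to $v/C$ with $x_0=0$. For the first part, Theorem \ref{thm:exact} and the convexity of $\I$ reduce us to $v=v_q$. Let $\ell=\log|q(0)|$.

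For $|c|=1$, factor $q-c$ and use $\log|1+w|\le\mathrm{Re}\,w+|w|^2/2$:
\[
\log\left|\frac{q(z)-c}{q(\lambda)-c}\right|\le\mathrm{Re}\,\frac{(z-\lambda)q'(\lambda)}{q(\lambda)-c}+\frac{|z-\lambda|^2}2\sum_{q(z')=c}\frac1{|z'-\lambda|^2}.
\]
Average over $c$. Because $|q(\lambda)|<1$, the first term on the right averages to zero, and
\begin{equation}\label{eq:growth}
\max(\log|q(z)|,0)\le\tfrac12N_q(\lambda)\,|z/\lambda-1|^2.
\end{equation}
Taking $z=0$ gives $v_q\ge1/2$.

Fix $\epsilon\in(0,\ell)$ and a smooth convex non-decreasing $\chi$ with $(x-\epsilon)_+\le\chi(x)\le x_+$. The function $\chi(\log|q|)$ is smooth, non-negative and subharmonic on $\mathbb C$. Write $F(s,\theta)$ for its value at $\mu e^{s+i\theta}$, and let $m(s)^2=\avg F^2$, where $\avg$ is the mean over $\theta\in[0,2\pi]$. By subharmonicity, $m'\ge0$ and $m\ge\ell-\epsilon$. Differentiate $m^2$ twice, use $F_{ss}\ge-F_{\theta\theta}$ and $(m')^2\le\avg F_s^2$, and integrate by parts:
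\[
m\,m''\ge\avg F_\theta^2.
\]

Let $0\le s\le\log\kappa$ and $N=N_q(\mu e^s)$. Then $F$ vanishes near $\theta=0$ and $\theta=2\pi$, and (\ref{eq:growth}) gives $F\le2N\sin^2(\theta/2)$. In particular $m\le2N$. Put $\phi=F/\sin(\theta/2)$, so that $\phi\le N\theta$. Integration by parts gives
\[
\avg F_\theta^2=m^2/4+\avg\big(\sin^2(\theta/2)\,\phi_\theta^2\big).
\]
We have $\max_\theta\phi\ge\sqrt2m$, and by symmetry the maximum is reached at some $\theta_1\le\pi$. At $\theta_0=m/(\sqrt2N)<\theta_1$ we have $\phi\le m/\sqrt2$. By Cauchy--Schwarz,
\[
\frac{m^2}2\le\int_{\theta_0}^{\pi}\frac{d\theta}{\sin^2(\theta/2)}\int_0^{2\pi}\sin^2(\theta/2)\,\phi_\theta^2\,d\theta\le\frac{8\pi}{\theta_0}\avg\big(\sin^2(\theta/2)\,\phi_\theta^2\big).
\]
Since $16\sqrt2\pi<72$, the last three displays give
\[
m''\ge\frac m4+\frac{m^2}{72N}.
\]

Let $h=e^{-s/2}m$ and $y=e^{-s/2}(m'+m/2)$. Then $y'\ge e^{-s/2}m^2/(72N)$ and $h'=y-h$. So $y$ and $\min(h,y)$ are non-decreasing, and both are at least $m(0)/2$ at $s=0$. There are two cases.
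\begin{itemize}
\item Where $m'\le m$, we have $y\le3h/2$, so $(-1/y)'\ge e^{s/2}/(162N)$.
\item Where $m'>m$, we have $y>3h/2$, so $(-1/\min(h,y))'\ge1/(2h)\ge e^{s/2}/(4N)$.
\end{itemize}
Integrating over $s$ yields
\[
\I(v_q)=4\ell\int_0^{\log\kappa}\frac{e^{s/2}}{N}\,ds\le4\ell\cdot\frac{2(162+4)}{m(0)}\le\frac{1328\,\ell}{\ell-\epsilon}.
\]
Let $\epsilon\to0$ to finish.
\end{proof}

\begin{corollary}
The smallest attainable constant function is $\Theta(\sqrt\kappa)$. The smallest $c$ for which $c\sqrt{\lambda/\mu}$ is attainable is $\Theta(1+\log\kappa)$. The function $C\sqrt{\lambda/\mu}\,(1+\log(\lambda/\mu))^2$ is attainable for every $\kappa$.
\end{corollary}
\begin{proof}
We have $\I(1)=2(\sqrt\kappa-1)$, $\I(\sqrt{\lambda/\mu})=\log\kappa$ and $\I\big(\sqrt{\lambda/\mu}\,(1+\log(\lambda/\mu))^2\big)\le1$. Apply Theorem \ref{thm:test}.
\end{proof}

So for query points, the role of $\tr(H^{-1}\Sigma)$ is played by $\tr(H^{-1/2}\Sigma)/\sqrt\mu$, up to a logarithmic factor. That factor can be moved between parts of the spectrum, but it cannot be removed everywhere at once.

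\section{Conclusion}

Making every query good is free for worst-case convex rates, but it has a cost in statistical efficiency. We determined this cost exactly for dimension-free guarantees on strongly convex quadratics, and summarized it, up to constants, by one integral. Adding logarithmically many moving averages to the anytime conversion matches every non-decreasing attainable rate within a constant factor, and keeps the conversion valid for all convex losses. We have not found the best constant in the integral test. We also do not know whether the lower bound persists when the dimension is only polylogarithmic in the horizon.

\end{document}
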